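# Maximal monotone vector fields and the proximal point algorithm on Hadamard manifolds: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, López and Martín-Márquez proved that an everywhere defined monotone vector field on a finite-dimensional Hadamard manifold is maximal if and only if it is upper semicontinuous with closed convex values. We derive this theorem from one short compactness lemma. We also prove that the proximal point algorithm is well defined for maximal monotone fields, using Hahn–Banach separation and barycentres in place of a fixed point theorem. This second proof is independent of the first, and it requires only a nonempty closed convex domain. For such fields the algorithm converges whenever a singularity exists and the positive parameters are bounded. An application to continuous monotone variational inequalities is included.

## 1. Introduction

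A multivalued operator $A$ on a Hilbert space is monotone if

$$\langle u-v,x-y\rangle\geqslant 0\qquad\forall u\in A(x),\ v\in A(y).$$

Two classical facts govern the inclusion $0\in A(x)$. First, for an everywhere defined monotone operator, maximality is a continuity property. Second, by Minty's theorem [10], a maximal monotone operator has everywhere defined resolvents. The second fact makes it possible to run the proximal point algorithm of Martinet and Rockafellar (see [13]).

Monotone vector fields on manifolds go back to Németh [11] and, in the multivalued case, to Da Cruz Neto, Ferreira and Lucambio Pérez [3]. Li, López and Martín-Márquez [7] established both facts for everywhere defined fields on a Hadamard manifold. Their main theorem [7, Theorem 3.7] identifies maximality with upper semicontinuity together with closed convex values. They deduce from it that, for such a maximal field, the iteration

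$$0\in A(x_{n+1})-\lambda_n\exp_{x_{n+1}}^{-1}x_n,\qquad n=0,1,2,\ldots,\tag{1.1}$$

is well defined, and converges if a singularity exists [7, Corollary 4.8]. Resolvents were studied further in [8], and set-valued variational inequalities in [9]. The existence of resolvents in CAT(0) spaces has recently been examined by Chaipunya [2]. For everywhere defined maximal fields on proper spaces with flat tangent cones, he obtains it from a KKM lemma, assuming that half-spaces are convex.

This paper gives simpler proofs of the two results of [7], without using any statement of that paper. Section 2 collects the geometry that is needed.

Section 3 proves the main theorem in full. In [7], the passage from maximality to semicontinuity combines boundedness of individual values, Kuratowski semicontinuity of two different maps, and a local boundedness lemma based on interpolation and maximality. Here Lemma 3.3 replaces all of these. Its proof normalizes an unbounded sequence and tests it at a single point, a device familiar from Euclidean variational analysis (cf. [14, Chapter 12]). The other two implications are argued essentially as in [7].

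Section 4 treats (1.1). In [7], each step exists by the main theorem and a surjectivity theorem of Brouwer–Kakutani type. We use neither. Separation produces a probability measure that solves the problem on average, and testing at its barycentre shows that it is a point mass. The argument allows any nonempty closed convex domain.

Several ingredients of Section 4 are borrowed. The formulation as a system of inequalities is that of Minty and of Debrunner and Flor [4]; the functions (4.1) and the estimate (4.2) also appear in [2]. Minimax arguments for monotone operators in linear spaces are developed in [16]. That strict concavity forces a randomized equilibrium to be pure is known in game theory [12, 17]. The new element, as far as we know, is the double use of barycentres in Theorem 4.1, which removes the need for a fixed point or KKM theorem.

Section 5 applies the result to variational inequalities.

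## 2. Preliminaries

Throughout, $M$ is a Hadamard manifold: a finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write $\mathrm d$ for its distance and $P_{y,x}:T_xM\to T_yM$ for parallel transport along the unique geodesic from $x$ to $y$. A set is *convex* if it contains the geodesic segment between any two of its points. The following facts are standard (see [5, 15]).

**Proposition 2.1.**

(i) *The map $u\in T_xM\mapsto(x,\exp_xu)$ is a diffeomorphism of $TM$ onto $M\times M$, and $\|\exp_x^{-1}y\|=\mathrm d(x,y)$. The function $\mathrm d^2$ is smooth, and the gradient of $\frac12\mathrm d^2(\cdot,y)$ at $x$ is $-\exp_x^{-1}y$. Closed balls are compact and convex.*

(ii) *Parallel transport is a linear isometry, and $P_{y,x}\exp_x^{-1}y=-\exp_y^{-1}x$. For fixed $o\in M$, the map $(x,w)\mapsto P_{x,o}w$ is a diffeomorphism of $M\times T_oM$ onto $TM$.*

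(iii) *For all $x,y,z\in M$,*

$$\mathrm d^2(x,y)+\mathrm d^2(x,z)-\mathrm d^2(y,z)\leqslant 2\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle.\tag{2.1}$$

To see the last assertion of (ii), use normal coordinates at $o$. Transport along $t\mapsto t\xi$ solves a linear differential equation whose coefficients are smooth in $(t,\xi)$. The map is therefore smooth and, being a linear isometry on each fibre, is a vector bundle isomorphism. In particular, if $x_n\to p$, then every bounded sequence $u_n\in T_{x_n}M$ has a subsequence converging in $TM$ to a vector of $T_pM$.

Adding (2.1) to the same inequality with $x$ and $y$ interchanged gives

$$\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle+\langle\exp_y^{-1}z,\exp_y^{-1}x\rangle\geqslant\mathrm d^2(x,y).\tag{2.2}$$

The next lemma, needed only in Section 4, is the existence of the Cartan–Karcher centre of mass [6].

**Lemma 2.2.** *Let $\mu$ be a Borel probability measure on a compact convex set $C\subseteq M$. Then there is a point $p\in C$, called a barycentre of $\mu$, such that*

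$$\int_C\exp_p^{-1}x\,d\mu(x)=0.$$

*Proof.* Let $p$ minimize $\varphi(y)=\frac12\int_C\mathrm d^2(y,x)\,d\mu(x)$ over $C$, and put

$$h=-\operatorname{grad}\varphi(p)=\int_C\exp_p^{-1}x\,d\mu(x).$$

For $x\in C$, the geodesic from $p$ to $x$ stays in $C$, so $\langle h,\exp_p^{-1}x\rangle\leqslant0$. Integrating in $x$ gives $\|h\|^2\leqslant 0$. □

## 3. Monotone vector fields on Hadamard manifolds

A *multivalued vector field* $A$ assigns a set $A(x)\subseteq T_xM$ to each $x\in M$. Its domain and graph are

$$\mathcal D(A)=\{x:A(x)\neq\emptyset\},\qquad G(A)=\{(y,v):v\in A(y)\}.$$

As in [1], put

$$A^0(x)=\{u\in T_xM:\ \langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\leqslant0\quad\forall(y,v)\in G(A)\}.\tag{3.1}$$

This set is closed and convex, since it is defined by non-strict linear inequalities in $u$. The following definitions restate those of [7].

**Definition 3.1.** The field $A$ is *monotone* if $A(x)\subseteq A^0(x)$ for all $x\in\mathcal D(A)$. It is *maximal monotone* if $A(x)=A^0(x)$ for all $x\in\mathcal D(A)$.

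**Definition 3.2.** The field $A$ is *upper semicontinuous* at $p$ if every open set $V\subseteq T_pM$ containing $A(p)$ also contains $P_{p,x}A(x)$ for all $x$ near $p$.

For $o\in M$, define a multivalued map $T_o$ of the Euclidean space $T_oM$ into itself by

$$T_o(\xi)=P_{o,\exp_o\xi}\,A(\exp_o\xi).\tag{3.2}$$

Upper semicontinuity of $T_o$ has its usual meaning.

**Lemma 3.3.** *Let $A$ be monotone with $\mathcal D(A)=M$. If $x_n\to p$ and $u_n\in A(x_n)$, then a subsequence of $\{u_n\}$ converges to an element of $A^0(p)$.*

*Proof.* By monotonicity,

$$\langle u_n,\exp_{x_n}^{-1}y\rangle+\langle v,\exp_y^{-1}x_n\rangle\leqslant0\qquad\forall(y,v)\in G(A).\tag{3.3}$$

Suppose that $\{u_n\}$ is unbounded. Along a subsequence, $\|u_n\|\to\infty$ and $u_n/\|u_n\|$ tends to a unit vector $e\in T_pM$. Take $y=\exp_pe$ and any $v\in A(y)$. Dividing (3.3) by $\|u_n\|$ and passing to the limit gives $\langle e,e\rangle\leqslant0$, which is absurd.

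Hence $\{u_n\}$ is bounded, and a subsequence converges to some $u\in T_pM$. The limit of (3.3) says that $u\in A^0(p)$. □

We can now prove the main theorem of [7].

**Theorem 3.4.** *For a monotone vector field $A$ with $\mathcal D(A)=M$, the following are equivalent.*

(i) *$A$ is maximal monotone.*

(ii) *For every $o\in M$, the map $T_o$ is upper semicontinuous on $T_oM$ and has closed convex values.*

(iii) *$A$ is upper semicontinuous on $M$ and has closed convex values.*

*Proof.* (i) ⇒ (ii): The values of $A=A^0$ are closed and convex, and hence so are those of $T_o$. If $T_o$ is not upper semicontinuous at $\xi$, there are an open set $V\supseteq T_o(\xi)$, points $\xi_n\to\xi$ and vectors $w_n\in T_o(\xi_n)\setminus V$. Put $x_n=\exp_o\xi_n$ and $p=\exp_o\xi$. By Lemma 3.3, a subsequence of $P_{x_n,o}w_n\in A(x_n)$ converges to some $u\in A^0(p)=A(p)$. Along it, $w_n\to P_{o,p}u\in T_o(\xi)\subseteq V$. This is impossible, because $V$ is open and $w_n\notin V$.

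(ii) ⇒ (iii): Use $A(p)=T_p(0)$ and $P_{p,x}A(x)=T_p(\exp_p^{-1}x)$.

(iii) ⇒ (i): Suppose that $u\in A^0(p)\setminus A(p)$. As $A(p)$ is closed and convex, it lies in an open half-space $V=\{w:\langle w,h\rangle<\langle u,h\rangle\}$ for some $h\in T_pM$. For $t>0$, put $y=\exp_pth$ and choose $v\in A(y)$. Since $u\in A^0(p)$,

$$0\geqslant\langle u,\exp_p^{-1}y\rangle+\langle v,\exp_y^{-1}p\rangle=t\,\langle u-P_{p,y}v,h\rangle.$$

Thus $P_{p,y}v\notin V$. For small $t$, this contradicts upper semicontinuity at $p$. □

## 4. The proximal point algorithm

A *singularity* of $A$ is a point $x$ with $0\in A(x)$. We first show that each step of (1.1) can be carried out. Only the definitions of Section 3 are used.

**Theorem 4.1.** *Let $A$ be a maximal monotone vector field whose domain is nonempty, closed and convex. For every $z\in M$ and $\lambda>0$, there is exactly one point $p$ such that $\lambda\exp_p^{-1}z\in A(p)$.*

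*Proof.* If $p$ and $p'$ are two such points, then monotonicity and (2.2) give $\lambda\,\mathrm d^2(p,p')\leqslant0$. This proves uniqueness.

For $(y,v)\in G(A)$, define the continuous function

$$f_{y,v}(x)=\langle v,\exp_y^{-1}x\rangle+\lambda\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle.\tag{4.1}$$

By maximality, it suffices to find $p\in\mathcal D(A)$ at which all these functions are nonpositive. Monotonicity and (2.2) give, respectively,

$$f_{y,v}(x)\leqslant\langle\lambda\exp_x^{-1}z-u,\ \exp_x^{-1}y\rangle\qquad\forall(x,u)\in G(A),\tag{4.2}$$

$$f_{y,v}(x)\geqslant\langle v-\lambda\exp_y^{-1}z,\ \exp_y^{-1}x\rangle+\lambda\,\mathrm d^2(x,y)\qquad\forall x\in M.\tag{4.3}$$

Fix a nonempty compact convex set $C\subseteq\mathcal D(A)$, and let $\mathcal F$ consist of the restrictions to $C$ of the functions $f_{y,v}$ with $y\in C$.

*Step 1: a solution on average.* Consider a convex combination $f=\sum_jt_jf_{y_j,v_j}$ of members of $\mathcal F$. Let $q\in C$ be a barycentre of $\sum_jt_j\delta_{y_j}$, and choose $u\in A(q)$. By (4.2),

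$$f(q)\leqslant\Big\langle\lambda\exp_q^{-1}z-u,\ \sum_jt_j\exp_q^{-1}y_j\Big\rangle=0.$$

So, in the Banach space of continuous functions on $C$, the convex hull of $\mathcal F$ misses the open convex cone of strictly positive functions. The Hahn–Banach theorem gives a nonzero continuous linear functional that is nonnegative on this cone and nonpositive on $\mathcal F$. By the Riesz representation theorem, a positive multiple of it is a probability measure $\mu$ on $C$. Thus

$$\int_Cf\,d\mu\leqslant0\qquad\forall f\in\mathcal F.\tag{4.4}$$

*Step 2: the measure is a point mass.* Let $p\in C$ be a barycentre of $\mu$, and choose $v\in A(p)$. Integrate (4.3) with $y=p$. The linear term vanishes, so

$$0\geqslant\int_Cf_{p,v}\,d\mu\geqslant\lambda\int_C\mathrm d^2(x,p)\,d\mu(x).$$

Hence $\mu=\delta_p$, and (4.4) becomes $f(p)\leqslant0$ for all $f\in\mathcal F$.

*Step 3: exhaustion.* Fix $(y_0,v_0)\in G(A)$. Apply Steps 1 and 2 to $C_n=\{x\in\mathcal D(A):\mathrm d(x,y_0)\leqslant n\}$, obtaining points $p_n\in C_n$. Since $f_{y_0,v_0}(p_n)\leqslant0$, inequality (4.3) yields

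$$\lambda\,\mathrm d(p_n,y_0)\leqslant\|v_0-\lambda\exp_{y_0}^{-1}z\|.$$

Thus $\{p_n\}$ has a cluster point $p\in\mathcal D(A)$. For each $(y,v)\in G(A)$, we have $f_{y,v}(p_n)\leqslant0$ as soon as $n\geqslant\mathrm d(y,y_0)$. Therefore $f_{y,v}(p)\leqslant0$. □

**Remark 4.2.** Suppose in addition that $A$ is strongly monotone, that is, for some $\rho>0$,

$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\leqslant-\rho\,\mathrm d^2(x,y)\qquad\forall(x,u),(y,v)\in G(A).$$

Replace (4.1) by $f_{y,v}(x)=\langle v,\exp_y^{-1}x\rangle+\rho\,\mathrm d^2(x,y)$. This formula takes the place of (4.3), and $f_{y,v}(x)\leqslant\langle-u,\exp_x^{-1}y\rangle$ takes the place of (4.2). The same three steps give $p\in\mathcal D(A)$ with $0\in A^0(p)=A(p)$, and strong monotonicity makes this singularity unique. This recovers [7, Theorem 4.3], with a nonempty closed convex domain in place of $M$.

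The next theorem contains [7, Corollary 4.8], where $\mathcal D(A)=M$ and $\lambda_n\in(0,1)$. The convergence part is the usual Fejér argument, as in [7, 13].

**Theorem 4.3.** *Let $A$ be a maximal monotone vector field with closed convex domain and at least one singularity. Let $\{\lambda_n\}$ be a bounded sequence of positive numbers. For every $x_0\in M$, the rule (1.1) determines a unique sequence, and this sequence converges to a singularity of $A$.*

*Proof.* Theorem 4.1 gives existence and uniqueness of the sequence. Put $u_n=\lambda_n\exp_{x_{n+1}}^{-1}x_n\in A(x_{n+1})$. For any singularity $s$, monotonicity gives $\langle u_n,\exp_{x_{n+1}}^{-1}s\rangle\leqslant0$. By (2.1),

$$\mathrm d^2(x_{n+1},s)+\mathrm d^2(x_{n+1},x_n)\leqslant\mathrm d^2(x_n,s).\tag{4.5}$$

Hence $\{x_n\}$ is bounded and $\sum_n\mathrm d^2(x_{n+1},x_n)<\infty$. In particular, $\|u_n\|\to0$.

Let $p\in\mathcal D(A)$ be a cluster point of $\{x_{n+1}\}$. Passing to the limit along a subsequence in

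$$\langle u_n,\exp_{x_{n+1}}^{-1}y\rangle+\langle v,\exp_y^{-1}x_{n+1}\rangle\leqslant0\qquad\forall(y,v)\in G(A)$$

shows that $0\in A^0(p)=A(p)$. By (4.5) with $s=p$, the sequence $\mathrm d(x_n,p)$ is nonincreasing. A subsequence tends to zero, so $x_n\to p$. □

## 5. Application to variational inequalities

Let $K\subseteq M$ be nonempty, closed and convex, and let $V$ be a continuous single-valued monotone vector field on $K$. The associated variational inequality asks for $x\in K$ such that

$$\langle V(x),\exp_x^{-1}y\rangle\geqslant0\qquad\forall y\in K.\tag{5.1}$$

For $x\in K$, write $N_K(x)=\{u\in T_xM:\langle u,\exp_x^{-1}y\rangle\leqslant0\ \ \forall y\in K\}$. The solutions of (5.1) are the singularities of the field $A=V+N_K$, whose domain is $K$.

The following result is [7, Theorem 5.12], stated there for $x_0\in K$ and $\lambda_n\in(0,1)$. Its original proof requires an extension of Brouwer's theorem to compact convex subsets of $M$. Since Theorem 4.3 allows the domain $K$, that extension is no longer needed.

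**Theorem 5.1.** *With $K$ and $V$ as above, suppose that (5.1) has a solution and that $\{\lambda_n\}$ is positive and bounded. Then, for every $x_0\in M$, the algorithm (1.1) for $A=V+N_K$ is well defined and converges to a solution of (5.1).*

*Proof.* The field $A$ is monotone by the definition of $N_K$, so by Theorem 4.3 it remains to check maximality. Let $p,y\in K$ and $u\in A^0(p)$. Put $h=\exp_p^{-1}y$ and $y_t=\exp_pth\in K$ for $0<t\leqslant1$. Testing (3.1) with $(y_t,V(y_t))\in G(A)$ gives

$$\langle u-P_{p,y_t}V(y_t),h\rangle\leqslant0.$$

Letting $t\to0$, we obtain $\langle u-V(p),\exp_p^{-1}y\rangle\leqslant0$. As $y\in K$ is arbitrary, $u\in V(p)+N_K(p)$. □

## References

1. E. E. A. Batista, G. C. Bento and O. P. Ferreira, 'Enlargement of monotone vector fields and an inexact proximal point method for variational inequalities in Hadamard manifolds', arXiv:1511.08301.
2. P. Chaipunya, 'On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: negative and partially positive answers', arXiv:2610.25080.
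3. J. X. Da Cruz Neto, O. P. Ferreira and L. R. Lucambio Pérez, 'Monotone point-to-set vector fields', *Balkan J. Geom. Appl.* 5 (2000) 69–79.
4. H. Debrunner and P. Flor, 'Ein Erweiterungssatz für monotone Mengen', *Arch. Math.* 15 (1964) 445–447.
5. M. P. do Carmo, *Riemannian geometry* (Birkhäuser, Boston, 1992).
6. H. Karcher, 'Riemannian center of mass and mollifier smoothing', *Comm. Pure Appl. Math.* 30 (1977) 509–541.
7. C. Li, G. López and V. Martín-Márquez, 'Monotone vector fields and the proximal point algorithm on Hadamard manifolds', *J. London Math. Soc.* (2) 79 (2009) 663–683.
8. C. Li, G. López, V. Martín-Márquez and J.-H. Wang, 'Resolvents of set-valued monotone vector fields in Hadamard manifolds', *Set-Valued Var. Anal.* 19 (2011) 361–383.
9. C. Li and J.-C. Yao, 'Variational inequalities for set-valued vector fields on Riemannian manifolds: convexity of the solution set and the proximal point algorithm', *SIAM J. Control Optim.* 50 (2012) 2486–2514.
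10. G. J. Minty, 'Monotone (nonlinear) operators in Hilbert space', *Duke Math. J.* 29 (1962) 341–346.
11. S. Z. Németh, 'Monotone vector fields', *Publ. Math. Debrecen* 54 (1999) 437–449.
12. A. Neyman, 'Correlated equilibrium and potential games', *Internat. J. Game Theory* 26 (1997) 223–227.
13. R. T. Rockafellar, 'Monotone operators and the proximal point algorithm', *SIAM J. Control Optim.* 14 (1976) 877–898.
14. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis* (Springer, Berlin, 1998).
15. T. Sakai, *Riemannian geometry*, Translations of Mathematical Monographs 149 (American Mathematical Society, Providence, RI, 1996).
16. S. Simons, *Minimax and monotonicity*, Lecture Notes in Mathematics 1693 (Springer, Berlin, 1998).
17. T. Ui, 'Correlated equilibrium and concave games', *Internat. J. Game Theory* 37 (2008) 1–13.
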